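# Square-Root Regret for Multiplayer Bandits with Hidden Actions, Private Noise and No Shared Randomness against an Oblivious Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a team of $M$ players, each with $K$ actions, whose joint action incurs an adversarial loss. The players move simultaneously, never see one another's actions, cannot communicate, and share no randomness that is hidden from the adversary. After each round, a player sees only its own noisy reading of the loss just incurred. If such players see the whole loss function in place of this reading, they suffer linear regret. We show that the bandit problem is nevertheless learnable. Against any oblivious adversary, labeled players with a common clock and a known horizon $T$ achieve regret $(K\log T)^{O(M)}\sqrt T$ with high probability. For fixed $M$ and $K$, this is the centralized rate up to logarithmic factors. The restriction to oblivious adversaries is necessary. Our strategy uses a non-explicit public table and exhaustive search, so the result is information-theoretic.

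## 1 Introduction

A single learner facing $N$ arms with adversarial losses can keep its regret at $\tilde O(\sqrt{NT})$ while seeing only the losses it incurs (Auer et al., 2002). The key is to play a suitable distribution over the arms. When an arm is a joint action of several players, such a distribution generally has to be correlated across the players.

Chang et al. (2022) introduced a hierarchy of cooperative bandit problems with stochastic rewards. In the hardest one, players see neither each other's actions nor each other's rewards. *The Learnability of the Multiplayer Adversarial Bandit Problem* (henceforth LMAB) takes this program to adversarial losses. Its Skull Adversary forces linear regret on players who randomize independently. LMAB therefore lets the players move in sequence and see the entire loss function. It asks whether less coordination suffices and whether bandit feedback can be handled.

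We answer both questions for oblivious adversaries. The players move simultaneously, with private coins, hidden actions and private noisy bandit feedback. To our knowledge, no sublinear regret bound has been published for this model.

The loss is the only medium through which the players can affect each other, and the adversary designs it. It can make a player irrelevant for as long as it likes. It can also reproduce, with losses that ignore all actions, what a listener would see if a teammate were sending a message. In the collision model, where Gan (2026) recently obtained square-root regret without shared randomness, a positive reward proves that no collision occurred. Here no single observation proves anything. Further related work is discussed in Appendix A.

**Our contribution** We prove that the minimax regret is $\tilde\Theta(\sqrt T)$ for all fixed $M$ and $K$ (Proposition 1 and Theorem 2). Thus one noisy number per round can be worth more than the whole loss function, because that number depends on what the teammates did. The proof has three ingredients.

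1. *A password made of losses.* Players hold random biases over many time scales. Once any player has had enough influence on the loss, a short linear fingerprint of the loss history is unpredictable to the adversary. All players know it approximately, so it separates real messages from forged ones.
2. *Agreement among the players that matter.* In `mWake`, a player trusts no message until it has evidence that the password is safe. It then advertises a random seed until it hears its own message come back through the loss. Players that are never heard are shown to be harmless.
3. *Learning without further messages.* Given a seed, `mStake` tries joint actions through bets that start at common times and that each player abandons on its own evidence. Disagreement about when to stop costs no more than the bet's budget.

## 2 Preliminary

**Multi-Player Adversarial Setting with Private Bandit Feedback.** Let $M,K\ge2$, $\mathcal A=[K]^M$ and $N=K^M$. The players know their labels, $M$, $K$, $T$ and the round number. They agree on a strategy, and each has independent private coins.

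Knowing the strategy but not the coins, the adversary fixes an *environment*. This consists of losses $\ell_t:\mathcal A\to[0,1]$ and, for each $t$ and $\mathbf a$, a law $\nu_{t,\mathbf a}$ on $[0,1]^M$ whose coordinates all have mean $\ell_t(\mathbf a)$. Round $t$ proceeds as follows.

1. The players simultaneously choose $\mathbf a_t=(a_{t,1},\dots,a_{t,M})$.
2. A vector $(y_{t,1},\dots,y_{t,M})$ is drawn from $\nu_{t,\mathbf a_t}$.
3. Player $i$ observes $y_{t,i}$ and nothing else.

The readings may be exact, identical, independent or arbitrarily correlated across players. The regret is
$$R_T=\sum_{t=1}^T\ell_t(\mathbf a_t)-\min_{\mathbf a\in\mathcal A}\sum_{t=1}^T\ell_t(\mathbf a).$$

**Conventions.** We extend $\ell_t$ multilinearly to signed measures on the players' actions, and write $\delta_z$ for a point mass. Padding with constant losses makes $T$ a power of two. Each player randomly rounds its reading, so we may assume $y_{t,i}\in\{0,1\}$. Put
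$$h=1+\log_2T,\qquad Q=(10Kh)^M .$$
Constants in $O(\cdot)$ are absolute. We aim at regret $Q^{O(1)}\sqrt T$, so we may assume that $T$ exceeds any fixed power of $Q$. In particular $Q$ is large, and $Q\ge100M^2h$.

A *dyadic interval of level* $k\in\{0,\dots,h-1\}$ is a set of rounds $((n-1)2^k,n2^k]$, and $n$ is its *index*. Every interval of rounds splits into at most $2h$ dyadic intervals.

**Two inequalities.** By Azuma–Hoeffding, a sum of $n$ adapted terms of absolute value at most $x$ is within
$$xQ\sqrt n\tag{1}$$
of the sum of their conditional means, except with probability $2e^{-Q^2/2}$.

Next, take independent uniform $[K]$-valued variables, and let $V$ be a sum of functions that each depend on at most $d$ of them. Hypercontractivity gives $\mathbb EV^4\le(9K)^d(\mathbb EV^2)^2$ (O'Donnell, 2014, Theorem 10.21). Paley–Zygmund then gives
$$\mathbb P\big(|V|\ge\tfrac12\|V\|_2\big)\ge\tfrac9{16}(9K)^{-d}.\tag{2}$$

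## 3 Lower Bounds for Simultaneous Action Selection

The following consequences of known results show what can be hoped for.

**Proposition 1** *For every strategy, the following hold.*

*(a) Some environment gives $\mathbb ER_T=\Omega(\min\{T,\sqrt{NT}\})$.*

*(b) If the players observe only the function $\ell_t$ after each round, some fixed loss sequence gives $\mathbb ER_T\ge T/4$.*

*(c) If readings are exact and the adversary may choose $\ell_t$ after seeing past joint actions, it can force $\mathbb ER_T\ge T/4$.*

**Proof:** Part (a) holds even for a central learner (Auer et al., 2002).

For (b) and (c), let the loss depend only on whether players 1 and 2 choose action 1. The proof of Theorem 1 in LMAB assigns to each product distribution on this $2\times2$ game a loss function with expectation at least $1/2$ and diagonal entries $0$ and $1/2$ in some order. One diagonal action therefore has total loss at most $T/4$.

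In (b), the law of $\mathbf a_t$ is a product determined by $\ell_1,\dots,\ell_{t-1}$, so these losses can be fixed in advance. In (c), the coins consistent with a history of joint actions form a product set. The conditional law of $\mathbf a_t$ is thus again a product. $\square$

## 4 Simultaneous Action Selection under Private Bandit Feedback

The strategy contains a fixed *table* of *tapes* and *words*, which the adversary knows. We describe a random table and later fix one realization. With a parameter $L=Q^{O(1)}$ chosen in Section 4.2, set
$$\theta=Q^4\sqrt T,\quad B=Q^2,\quad \Gamma=LQ^6,\quad A=6h\Gamma,\quad D_0=\lceil Q^{20}A\sqrt T\rceil,\quad D=Q^2D_0 .$$

### 4.1 Learning from a Common Tape

In this section we present `mStake`. It maintains policies called *layers* $0,\dots,B$. Layer 0 plays a default joint action, the *anchor*. Layer $r$ copies layer $r-1$ except where it has an open bet.

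For $1\le u<T$, let $\tau_u=2^{k(u)}$ be the largest power of two dividing $u$. The *bet* $(r,\mathbf b,u)$ tries the joint action $\mathbf b$ in layer $r\in[B]$ during the dyadic interval $(u,u+\tau_u]$. A tape consists of the following independent entries.

- For each round, a layer $r_t$. It equals $B$ with probability $1/2$, and each of $0,\dots,B-1$ with probability $1/(2B)$.
- For each round and each $r\in[B]$, a uniform $\mathbf b^r_t\in\mathcal A$ and a level $k^r_t$. Level $k$ has probability $\mu_k\propto(1+1/h)^{-2k}$, so $\mu_k\ge1/(8h)$.
- For each bet, a *grant* $\gamma_{r,\mathbf b,u}$. It equals $A\sqrt{\tau_u}$ with probability $\sqrt{\tau_u/T}$, and $0$ otherwise.

A *slot* is one of the events $[r]=\{r_t=r\}$ or $[r,\mathbf b,k]=\{r_t=r,\ \mathbf b^r_t=\mathbf b,\ k^r_t=k\}$. Every slot $c$ has $\mathbb P(c)\ge Q^{-3}$. Player $i$ estimates its loss by
$$\hat\lambda^c_{t,i}=y_{t,i}\mathbf 1[c\text{ occurs in round }t]/\mathbb P(c).$$

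**Algorithm 1** `mStake`, for player $i$, with a given tape and start time $t^*$

1. *Anchor.* Number the joint actions modulo $N$. Let
$$\hat U_i(s)=\sum_{t^*<t\le s}\Big(\hat\lambda^{[0]}_{t,i}-\frac1B\sum_{r=0}^{B-1}\hat\lambda^{[r]}_{t,i}\Big).$$
The anchor in round $t$ is joint action number $n_i(t)=\lfloor\max_{t^*\le s<t}\hat U_i(s)/D\rfloor$.
2. *Budget.* At time $u$, the bet $(r,\mathbf b,u)$ receives
$$\beta_i=\gamma_{r,\mathbf b,u}+(1+1/h)\sum_{u':\,u'+\tau_{u'}=u}F_i(r,\mathbf b,u').$$
3. *Wealth.* For $u\le s\le u+\tau_u$, its wealth is
$$W_i(s)=\beta_i-\Gamma\sqrt{\tau_u}+\sum_{u<t\le s}\big(\hat\lambda^{[r-1]}_{t,i}-\hat\lambda^{[r,\mathbf b,k(u)]}_{t,i}\big).$$
The bet is *open* in round $t\in(u,u+\tau_u]$ if $i$ runs `mStake` with this tape throughout $(u,t]$ and $W_i(s)>0$ for all $u\le s<t$.
4. *Payout.* If the bet is open in its last round, $F_i(r,\mathbf b,u)=\max\{W_i(u+\tau_u),0\}$. Otherwise $F_i(r,\mathbf b,u)=0$.
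5. *Action.* Find the largest $r\le r_t$ with an open bet $(r,\mathbf b^r_t,u)$ satisfying $k(u)=k^r_t$, and play coordinate $i$ of $\mathbf b_t^r$. If there is none, play coordinate $i$ of the anchor.

Players store all their readings, so they can compute $\hat U_i$ even if they learn the tape late.

### 4.2 Agreeing on a Tape

In `mWake`, each player is a *sleeper*, a *talker* or a *learner*. Talkers and learners are *awake*. Learners run `mStake`, and the other players signal.

**Messages.** Player $i$ privately draws a uniform *nonce* $\sigma_i\in\{0,1\}^{5Q}$. The table has a tape for each possible pair $(i,\sigma_i)$.

A *message* consists of a *list*, holding at most one nonce per player, and a *proposal*. Initially $i$ lists only $\sigma_i$ and has no proposal. A proposal $(t^*,j)$ means "use the tape $(j,\sigma_j)$ with start time $t^*$." Proposals are ordered lexicographically.

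**Fingerprints.** The fingerprint $Z_{s,i}$ has a coordinate for each level $k$, each of the first $hQ^3$ primes $p$, and each residue $x$ modulo $p$. That coordinate is
$$\sum_{t\le s}y_{t,i}\,\mathbf 1\big[\lceil t/2^k\rceil\equiv x\ (\mathrm{mod}\ p)\big].$$

**Signaling.** At the start of each dyadic interval $I=(s,s+2^k]$, player $i$ forms the *address*
$$w_{i,I}=(i,\ I,\ \text{current message},\ Z_{s,i},\ \text{salt}),$$
where the salt is a fresh uniform element of $\{0,1\}^{5Q}$. We call these addresses *sent*, whatever the player's status. For every possible address $w$ with interval $I$, the table holds a word of independent uniform signs $\xi^w(t,z)$, for $t\in I$ and $z\in[K]$.

Player $i$ also draws a private uniform *favorite* $f_{i,I}\in[K]$ for each dyadic $I$. With $\varepsilon=1/(4hK)$, it signals in round $t$ by sampling from $P_{t,i}$, where
$$\pi_{t,i}=\tfrac12\mathrm{Unif}[K]+\frac1{2h}\sum_{I\ni t}\delta_{f_{i,I}},\qquad P_{t,i}=\pi_{t,i}+\varepsilon\sum_{I\ni t}\sum_{z\in[K]}\xi^{w_{i,I}}(t,z)(\delta_z-\pi_{t,i}).\tag{3}$$
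This is a distribution, since each entry is at least $\frac34\cdot\frac1{2K}-\frac1{4K}$.

**Listening.** A *mask* $m(\cdot)$ is either the all-ones sequence or the indicator sequence of a slot on some tape of the table. A *test* consists of a dyadic $I$, a mask, a joint action $\mathbf b$, a nonempty $S\subseteq[M]$, and an address $w_j$ of player $j$ on $I$ for each $j\in S$. Its *score* for player $i$ is
$$|I|^{-1/2}\Big|\sum_{t\in I}y_{t,i}\,m(t)\prod_{j\in S}\xi^{w_j}(t,b_j)\Big|.$$
At the end of $I$, player $i$ *hears* every address that occurs in a test with score at least $L$. It hears the address *loudly* if the score is at least $2L$.

The number $\mathcal N$ of tests is at most $\exp(Q^{O(1)})$ and does not depend on $L$. Choose $Q\le L\le Q^{O(1)}$ with
$$2M^2\mathcal Ne^{-L^2/2}\le e^{-Q}/4.\tag{4}$$

**Measuring influence.** Let $\hat d_i(I)$ be the range (maximum minus minimum) over $z$ of
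$$\sum_{t\in I}y_{t,i}\mathbf 1[a_{t,i}=z]/\pi_{t,i}(z).$$
For a family of dyadic intervals of one level, the *estimated energy* is $\hat{\mathcal E}_i=\sum_I\min\{\hat d_i(I)/\theta,1\}^2$.

**Algorithm 2** `mWake`, for player $i$

Start as a sleeper. In round $t$, play by (3) unless you are a learner, in which case follow `mStake` with your proposal. Then update as follows.

1. *If you are a sleeper,* wake if either condition holds:
   - the completed intervals of some level have $\hat{\mathcal E}_i\ge4Q^3$;
   - you hear an address of another player that lists $\sigma_i$ as your nonce.

   On waking, set $t_i=t$, adopt the proposal $(t_i,i)$ and become a talker.
2. *If you were already awake,* *accept* each heard address whose interval $(s,t]$ has $s\ge t_i$ and whose fingerprint is within $2Q\sqrt T$ of $Z_{s,i}$ in sup norm. Add the accepted nonces of players you do not yet list, and keep the largest proposal. Then:
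   - if your message changed, become or remain a talker;
   - otherwise, if you loudly hear one of your own sent addresses carrying your current message, become or remain a learner.

We can now state our main result.

**Theorem 2** *There is an absolute constant $C$ such that, for all $M,K,T\ge2$, some fixed table makes `mWake` satisfy*
$$R_T\le\big(K\log_2(2T)\big)^{CM}\sqrt T$$
*with probability at least $1-1/T$ in every environment of Section 2. The environment may depend on the table.*

**Remark 3** *Suppose readings equal the loss plus centered 1-sub-Gaussian noise, which is the noise model of LMAB. Clip them at $\pm O(\sqrt{\log MT})$, rescale, and round. Each resulting law is within total variation $T^{-3}$ of a law whose coordinates have a common rescaled loss as their exact mean. The bound therefore persists, with an extra factor $O(\sqrt{\log MT})$ and an extra failure probability $T^{-2}$.*

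## 5 Regret Analysis

We first analyze runs in which the players' states are prescribed and the table is replaced by fresh randomness. We then fix a table that imitates these runs and admits no forgeries. Finally we show that the real run is one of the prescribed runs, and bound its regret.

### 5.1 Scripted Runs

A player's *state* is its status, the set of players it lists, and its proposal. A *script* prescribes all states in all rounds, subject to three rules.

- **(S1)** Everyone starts as a sleeper, awake players stay awake, and there are at most $4M^2$ state changes.
- **(S2)** Every proposal is $(t_j,j)$, where $t_j$ is the time at which $j$ wakes, and it is held only after $t_j$.
- **(S3)** Learners in the same round hold the same proposal, and this proposal never decreases over time.

There are at most $T^{12M^2}\le e^{Q/2}$ scripts. Let $t_\circ$ be the script's first waking time, or $\infty$ if there is none. A *period* is a maximal interval with constant states. Its *core* is the period without its last round.

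In a *scripted run*, states follow the script and lists contain the true nonces. Scores are computed but affect nothing. An *ideal run* is a scripted run in which the sent words and the $M$ tapes $(j,\sigma_j)$ are drawn afresh, independently of everything else. In all runs, each round's sampling uses uniform variables drawn in advance.

In an ideal run, condition on the past and on all favorites and grants. A signaling player then has action law $\pi_{t,i}$. Let $\lambda_t$ be the conditional mean loss in round $t$, and let $\lambda^c_t$ be this mean given also that slot $c$ of a specified tape occurs. These conditional means are explicit functions of the run so far. We use the same functions for runs with a table.

Let $Z_s$ be the fingerprint computed from $\lambda_t$ in place of $y_{t,i}$. Define
$$\Lambda_i(I,z)=\sum_{t\in I}\ell_t(z,\pi_{t,-i}).$$
Let $d_i(I)$ be its range over $z$, and define the *energy* $\mathcal E_i$ as $\hat{\mathcal E}_i$ with $d_i$ in place of $\hat d_i$. These quantities do not depend on player $i$'s own favorites.

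**Entry points.** Fix $r\in[B]$, a joint action $\mathbf b$, and a dyadic $I=(s,e]$ inside a period with learners. For their tape, put
$$X(u)=\sum_{s<t\le u}\big(\lambda_t^{[r-1]}-\ell_t(\mathbf b)\big),$$
and suppose $X(e)>D_0$. For each integer $x\in[D_0]$, let $u_0$ be the last time in $I$ with $X(u_0)\le x$. Then $s<u_0<e$, and $X>x-1$ on $[u_0,e]$.

The chain $u_{l+1}=u_l+\tau_{u_l}$ reaches $e$. The *entry point* $u(x)$ is the last chain point $u<e$ with $X(u)-x\le3h\Gamma\sqrt{\tau_u}$. It exists because $u_0$ qualifies.

**Lemma 4** *Fix an environment and a script. With probability at least $1-e^{-3Q}$, the ideal run has the following properties.*

- **(G1)** *Bound (1) holds on every interval for the incurred losses, the fingerprint coordinates, the slot estimates and the sums defining $\hat d_i$. It also holds for the sums in all tests that use sent addresses and either the all-ones mask or a mask from one of the $M$ tapes.*
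- **(G2)** *For each of these tapes and each $r,\mathbf b$, we have $\sum_u\gamma_{r,\mathbf b,u}\le D_0$.*
- **(G3)** *For $r,\mathbf b,I$ as above, if $X(e)>D_0$ and no learner's anchor changes within $I$, then some entry point $u$ has $\gamma_{r,\mathbf b,u}>0$.*
- **(G4)** *Consider a core without learners, and let $\mathcal D$ be its set of sleepers. Either some sleeper has energy at least $9Q^3$ on the intervals of one level inside the core, or every dyadic $J$ in the core and every $\mathbf b$ satisfy*
$$\Big|\sum_{t\in J}\big(\ell_t(\mathbf b_{\mathcal D},\pi_{t,-\mathcal D})-\ell_t(\pi_t)\big)\Big|\le Q^{19}\sqrt T.$$

**Proof:** We exclude $T^{O(1)}$ events, each of probability $O(e^{-Q^2/2})$. Property (G1) is (1). For (G2), the grants are independent, are at most $A\sqrt T$, and have total mean at most $hA\sqrt T$, so a Chernoff bound applies.

*(G3).* Consider the auxiliary run in which all anchors are frozen at their values in round $s+1$. Layers below $r$ use only readings from rounds with $r_t<r$, and layer $r$ does not affect those rounds. So in the auxiliary run, $X$ is independent of the grants $\gamma_{r,\mathbf b,u}$ with $s<u<e$.

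A time $u$ equals $u(x)$ for at most $3h\Gamma\sqrt{\tau_u}+2\le A\sqrt{\tau_u}$ values of $x$. The grant probabilities of the distinct entry points thus sum to at least $D_0/(A\sqrt T)\ge Q^2$. All these grants vanish with probability at most $e^{-Q^2}$. If no learner's anchor changes within $I$, the two runs agree on $I$.

*(G4).* Condition on the talkers' favorites. For $\mathbf z\in[K]^{\mathcal D}$ let $H_I(\mathbf z)=\sum_{t\in I}\ell_t(\mathbf z,\pi_{t,-\mathcal D})$, and let $d(I)$ be the range of $H_I$. All intervals below lie in the core.

Suppose first that $\sum_I\min\{d(I)/\theta,1\}^2\ge Q^8$ at some level. Condition also on all favorites of higher levels. For each $I$ of this level, changing some sleeper $i$ from an action $z$ to an action $z'$ changes $H_I$ by at least $d(I)/M$, for a suitable choice of the other sleepers' actions. Put $V=\Lambda_i(I,z)-\Lambda_i(I,z')$.

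Averaging over the favorites of lower levels turns each other sleeper's law into
$$\bar\pi_j(f_{j,I})=\tfrac1{2h}\delta_{f_{j,I}}+(1-\tfrac1{2h})\rho_j,$$
where $\rho_j$ is a fixed distribution that is constant on $I$. We have
$$\delta_f=2h\,\bar\pi_j(f)-(2h-1)\sum_{f'}\rho_j(f')\bar\pi_j(f'),$$
and these coefficients have absolute sum at most $4h$. By multilinearity, some value of $(f_{j,I})_j$ gives $V$ a conditional mean of absolute value at least $(4h)^{1-M}d(I)/M$. Hence
$$\|V\|_2\ge K^{-M/2}(4h)^{1-M}d(I)/M\ge2d(I)/Q.$$
By (2), $d_i(I)\ge d(I)/Q$ with probability at least $1/Q$.

The variables $\max_{i\in\mathcal D}\min\{d_i(I)/\theta,1\}^2$ are independent across the intervals of this level, and their total mean is at least $Q^5$. By Chernoff, their sum is at least $Q^5/2\ge9MQ^3$ except with probability $e^{-Q^2}$. This gives the first alternative.

Otherwise, fewer than $hQ^8$ dyadic intervals have $d(I)\ge\theta$. Repeatedly halving these intervals shows that $d(I)\le(hQ^8+1)\theta\le Q^9\theta$ for every $I$. Consequently $\sum_Id(I)^2\le Q^{26}\theta^2$ at each level.

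By (3), $\sum_{t\in J}\ell_t(\pi_t)$ is an average of at most $Q$ sums. In each of them, every sleeper either plays uniformly or follows its favorites of one fixed level. In such a sum, replace the favorites by uniform play, one player at a time, from the lowest level to the highest.

A replacement at a level above that of $J$ changes the sum by at most $d(J)$. At any other level, the change is a sum over the intervals $I\subseteq J$ of that level. Given the other players' favorites, its terms are independent, centered, and bounded by $d(I)$. By Hoeffding, the change is at most $Q^{14}\theta$ except with probability $2e^{-Q^2/2}$.

The final sum is within $d(J)$ of $H_J(\mathbf b_{\mathcal D})$. The total difference is at most $Q^{15}\theta=Q^{19}\sqrt T$. $\square$

Under (G1), $\|Z_{s,i}-Z_s\|_\infty\le Q\sqrt T$. Also $|\hat d_i(I)-d_i(I)|\le Q^2\sqrt{|I|}$ on intervals without learners. For a family of such intervals at one level, the triangle inequality gives
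$$\Big|\sqrt{\hat{\mathcal E}_i}-\sqrt{\mathcal E_i}\Big|\le1.\tag{5}$$

Call a run *certified* if $t_\circ<\infty$ and some player has energy at least $Q^3$ on the intervals of one level inside $(0,t_\circ]$. The next lemma shows that the fingerprint of a certified run stays unpredictable from then on.

**Lemma 5** *In an ideal run, for every $s\ge t_\circ$ and every fixed vector $\zeta$,*
$$\mathbb P\big(\text{the run is certified and }\|Z_s-\zeta\|_\infty\le3Q\sqrt T\big)\le e^{-3Q}.$$

**Proof:** Fix a player $i$ and a level $k$. Condition on all underlying randomness except the favorites $f_{i,I}$ of the level-$k$ intervals $I\subseteq(0,t_\circ]$. This determines the energy on these intervals, which we assume is at least $Q^3$.

Learners use no reading from $(0,t_\circ]$, and in an ideal run the words do not depend on the addresses. So $\lambda_t$ is determined for $t>t_\circ$. For $t\le t_\circ$ we have $\lambda_t=\ell_t(\pi_t)$. Coordinate $(k,p,x)$ of $Z_s$ is therefore a constant plus
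$$\frac1{2h}\sum_{I:\ \mathrm{index}(I)\equiv x\ (\mathrm{mod}\ p)}\Lambda_i(I,f_{i,I}).\tag{6}$$
For fixed $p$, these sums are independent across $x$.

Choose weights $0\le\omega_I\le\min\{d_i(I)/\theta,1\}^2$ with total $Q^3$, and let $\Omega_x$ be the weight of residue $x$. Two distinct indices are congruent modulo at most $h$ primes. Averaging over the $hQ^3$ primes yields a prime $p\le h^2Q^6$ with $\sum_x\Omega_x^2\le2Q^3$.

The residues with $\Omega_x\ge Q^3/(2p)$ carry at least half the weight. By Cauchy–Schwarz, there are at least $Q^3/8$ of them. Since $\operatorname{Var}\Lambda_i(I,f_{i,I})\ge d_i(I)^2/(2K)$, each of them gives (6) a variance of at least
$$\frac{\theta^2}{16Kh^4Q^3}\ge Q^3T.$$
By (2) with $d=1$, each such coordinate misses $\zeta$ by more than $3Q\sqrt T$ with probability at least $1/(16K)$. None of them misses with probability at most $e^{-Q^3/(128K)}\le e^{-Q^2}$. A union bound over $i$ and $k$ finishes the proof. $\square$

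### 5.2 Fixing the Table

An address is *protected* in a scripted run if one of the following holds.

- It lists the true nonce of some player.
- The run is certified, the address has an interval $(s,\cdot\,]$ with $s\ge t_\circ$, and its fingerprint is within $3Q\sqrt T$ of $Z_s$.

Choose a net of environments that approximates every law $\nu_{t,\mathbf a}$ within total variation $T^{-3}$. It can be taken to have size $2^{TQ^{O(1)}}$. A run in any environment couples with a run in a net environment except with probability $T^{-2}$, and the coupled regrets differ by at most $1$. So it suffices to treat the net.

**Lemma 6** *Some table has the following property. For every net environment and every script, with probability at least $1-2e^{-Q}$, the scripted run satisfies (G1)–(G4) and nobody hears an unsent protected address.*

**Proof:** Let $n=T^2$, and write $\mathbb P_{\mathsf T}$ for probability given the table $\mathsf T$. Fix an environment and a script. We execute $n$ independent copies of the scripted run with the same random table.

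*Step 1: sent entries look fresh.* Let $E$ be either the failure of (G1)–(G4), or the event of Lemma 5 for some $s$ and some possible fingerprint $\zeta$. The event $E$ depends on the table only through the sent words and the $M$ tapes.

Reveal table entries as they are used. Given the earlier copies, a new copy can be coupled with an ideal run unless it repeats a salt or nonce used at the same position in an earlier copy. This has probability at most $T^42^{-5Q}\le e^{-3Q}$. Hence
$$\mathbb E\big[\mathbb P_{\mathsf T}(E)^n\big]\le(2e^{-3Q})^n.$$
By Markov's inequality, $\mathbb P_{\mathsf T}(E)\le4e^{-3Q}$ for all but a $2^{-n}$ fraction of tables.

There are fewer than $2^n/4$ choices of environment, script and $E$. So at least three quarters of the tables satisfy all these bounds, and we call such tables *faithful*. With a faithful table, any fixed address is protected with probability at most $5e^{-3Q}$.

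*Step 2: unsent entries are not heard.* Suppose that $\mathsf T$ is faithful and that an unsent protected address is heard with probability at least $e^{-Q}$.

Process the copies in order. A copy *succeeds* if some player gives score at least $L$ to a test containing a *new* address. New means that the address is not sent in this or any earlier copy, and lies in no previously selected test. On success, select one such player and test.

Earlier copies account for at most $T^4$ addresses. The probability that any of these is protected in the current copy is at most $5T^4e^{-3Q}\le e^{-Q}/2$. So all $n$ copies succeed with probability at least $(e^{-Q}/2)^n$.

Now let the table be random, and fix a sequence of $n$ players and tests. Reveal all tapes first. Then, for each copy in turn, reveal its sent words followed by the words of its test. Given everything else revealed at that point, a new word is uniform, so the score reaches $L$ with probability at most $2e^{-L^2/2}$. By (4), a union bound over the sequences shows that all copies succeed with probability at most
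$$(2M\mathcal Ne^{-L^2/2})^n\le(e^{-Q}/4)^n.$$
The tables considered in this step therefore have measure at most $2^{-n}$. A union bound over environments and scripts leaves a faithful table that is not among them. $\square$

### 5.3 The Real Run

Fix this table and a net environment. Drive the real run and all scripted runs by the same randomness. Let $\mathcal G$ be the event that

- the conclusion of Lemma 6 holds for every script, and
- in the real run, any two players' scores on any test differ by at most $L$.

For a fixed test, the difference of the two sums is a martingale, because $y_{t,i}$ and $y_{t,i'}$ have the same conditional mean. By (4) and the count of scripts, $\mathbb P(\mathcal G)\ge1-2T^{-2}$. The rest of the argument is deterministic on $\mathcal G$.

**Lemma 7** *The real run is a scripted run, and no learner ever lists a sleeper.*

**Proof:** We use induction on $t$. Suppose that all lists are true so far, and that the real states through round $t$, frozen afterwards, form a script. The real run then agrees with that scripted run through round $t$.

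An address that wakes a player lists a true nonce. It is thus protected, and hence sent. Before anyone wakes, sent addresses list only the sender's nonce. So the first waking is caused by the energy test, and (5) shows that the run is then certified.

It follows from (G1) that every address accepted by an awake player is protected, and hence sent. Thus lists remain true and (S2) persists.

A player's message changes at most $2M-1$ times: once on waking, at most $M-1$ times by a larger list, and at most $M-1$ times by a larger proposal. Each change is followed by at most one switch to learner status. This gives (S1).

Suppose a talker with proposal $(t_j,j)$ becomes a learner. It heard its address loudly, so everyone hears that address, and every sleeper listed in it wakes. This proves the second claim, since a learner's message does not change.

The interval of that address starts at or after $t_j$, and by (G1) its fingerprint is within $2Q\sqrt T$ of everyone's. Every player that woke by time $t_j$ therefore accepts it. A player that wakes after $t_j$ has a larger proposal of its own. From now on, every awake player holds a proposal at least $(t_j,j)$. This gives (S3). $\square$

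States do not change inside a period. We now use this to show that signaling players have little effect there.

**Lemma 8** *Let $I$ be a dyadic interval in a core, and let $\mathbf b\in\mathcal A$.*

*(a) Suppose there are learners, and that throughout $I$ their rule in slot $c$ of their tape is to play their coordinates of $\mathbf b$. Then $\big|\sum_{t\in I}(\lambda^c_t-\ell_t(\mathbf b))\big|\le LQ^5\sqrt{|I|}$.*

*(b) If there are no learners, then $\big|\sum_{t\in I}(\lambda_t-\ell_t(\mathbf b))\big|\le D_0$.*

**Proof:** Let $\mathcal O$ be the set of signaling players. For $S\subseteq\mathcal O$, let $\Delta^S_t$ be $\ell_t$ evaluated at $\delta_{b_j}-\pi_{t,j}$ for $j\in S$, at $\pi_{t,j}$ for $j\in\mathcal O\setminus S$, and at $b_j$ for the learners. Then $\ell_t(\mathbf b)=\sum_{S\subseteq\mathcal O}\Delta^S_t$.

For nonempty $S$, consider the test with interval $I$, action $\mathbf b$, the sent addresses of $S$, and the mask of $c$. In case (b) use the all-ones mask and set $\mathbb P(c)=1$. By (3), the conditional mean of its term in round $t$ is $\mathbb P(c)\varepsilon^{|S|}\Delta^S_t$.

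If $S$ contains a talker, that talker's score is below $2L$, since otherwise its state would change at the end of $I$. If $S$ consists of sleepers and a learner exists, the learner's score is below $L$. Otherwise it would accept an address with a nonce that, by Lemma 7, is new to it.

In either situation, (G1) gives
$$\Big|\sum_{t\in I}\Delta^S_t\Big|\le3LQ^3\varepsilon^{-|S|}\sqrt{|I|}.$$
Moreover $\sum_S\varepsilon^{-|S|}\le(1+4hK)^M\le Q$. In case (a) this covers every nonempty $S$, and $\Delta_t^\emptyset=\lambda^c_t$.

In case (b) it covers every $S\not\subseteq\mathcal D$, and the remaining terms sum to $\ell_t(\mathbf b_{\mathcal D},\pi_{t,-\mathcal D})$. The first alternative of (G4) would wake a sleeper by the end of the core, by (5). So the second alternative holds, which gives the claim. $\square$

### 5.4 The Regret of `mStake`

Fix a proposal that some learner holds. Its *era* runs from the first to the last round in which this happens. By (S3), eras are disjoint, and there are at most $M$ of them. Outside its era, the proposal's tape does not affect play, so all its slots have the same mean loss.

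Let $\bar F(r,\mathbf b,u)=\max_iF_i(r,\mathbf b,u)$, and let $\Phi_r$ be the sum of $\bar F$ over all bets of layer $r$. Let
$$G_r=\sum_{t}\big(\lambda_t^{[0]}-\lambda_t^{[r]}\big)$$
be the gain of layer $r$ over layer 0. Payouts are backed by real gains, even when the players disagree.

**Lemma 9** *For every $r\in[B]$, we have $G_r-G_{r-1}\ge\Phi_r/Q-D_0$.*

**Proof:** Fix $r$ and $\mathbf b$ and suppress them. Define the true gain of the bet at $u$ by
$$g(u)=\sum_{u<t\le u+\tau_u}\big(\lambda^{[r-1]}_t-\lambda_t^{[r,\mathbf b,k(u)]}\big).$$
A term of this sum vanishes if the bet is open for nobody. By (G1), $W_i(s)$ is at most $\beta_i-1$ plus the true gain up to time $s$.

Let $\bar\beta(u)=\max_i\beta_i$. We claim that $g(u)\ge\bar F(u)-\bar\beta(u)$. If $\bar F(u)>0$, apply the wealth bound to the player attaining it. If the bet is never open, then $g(u)=0$. Otherwise, consider the last round in which the bet is open for someone. That player's wealth was positive before the round, and the round loses at most $1$. This proves the claim.

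The payout at $u'$ enters only the budget at $u=u'+\tau_{u'}$, and $k(u)>k(u')$. So in $\sum_u\mu_{k(u)}(\bar F(u)-\bar\beta(u))$, after bounding each budget by its grant and incoming payouts, the coefficient of $\bar F(u')$ is at least
$$\mu_{k(u')}\Big(1-\frac1{1+1/h}\Big)\ge\frac1{16h^2}.$$
The grants subtract at most $D_0$, by (G2). Finally, $G_r-G_{r-1}$ is the average over $\mathbf b$ of $\sum_u\mu_{k(u)}g(u)$, and $16Nh^2\le Q$. $\square$

Conversely, any substantial regret of one layer produces a payout in the next.

**Lemma 10** *Let $I=(s,e]$ be a dyadic interval in a core of the era. Suppose that there are learners and that none of their anchors changes within $I$. For every $r\in[B]$ and $\mathbf b$ with $X(e)>D_0$, some bet of layer $r$ inside $I$ has $\bar F\ge X(e)-D_0$.*

**Proof:** By (G3), some entry point $u(x)$ receives a grant. Follow its chain. We claim that at each chain point $u$ with $u(x)\le u<e$, every learner's budget is at least $X(u)-x+3\Gamma\sqrt{\tau_u}$. At $u(x)$ this holds because $A=6h\Gamma$.

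Assume it holds at $u$, and that the bet has been open for all learners throughout $(u,t]$. This interval splits into dyadic intervals of distinct lengths. By Lemma 8(a) and (G1), each learner's estimated gain on it is within
$$(4LQ^5+2Q^4)\sqrt{\tau_u}\le\Gamma\sqrt{\tau_u}$$
of $X(t)-X(u)$. Hence
$$W_i(t)\ge X(t)-x+\Gamma\sqrt{\tau_u}>0,$$
because $X(t)>x-1$. By induction on $t$, the bet stays open for all learners. It pays at least $X(u')-x$, where $u'=u+\tau_u$.

If $u'<e$, the choice of $u(x)$ gives $X(u')-x>3h\Gamma\sqrt{\tau_{u'}}$. The factor $1+1/h$ then restores the claim at $u'$. The last bet of the chain pays at least $X(e)-x\ge X(e)-D_0$. $\square$

It remains to pay for the rounds spent on the lower layers. The anchor moves on only when the layers have beaten it, and it regularly passes through the best joint action.

**Proof of Theorem 2:** Let $\mathbf a^*$ be a best joint action, and fix an era. Write
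$$\bar\lambda_t=\frac1B\sum_{r=0}^{B-1}\lambda^{[r]}_t,\qquad U(s)=\sum_{t\le s}\big(\lambda^{[0]}_t-\bar\lambda_t\big),\qquad m=\max_{s\ge0}U(s)/D .$$
By (G1), $|\hat U_i-U|\le D/8$. Each counter $n_i$ therefore changes at most $m+1$ times.

Cut the era at three kinds of times: the boundaries of periods and cores, the changes of the counters, and the first passages of $U$ over $(n+\frac14)D$ and $(n+\frac34)D$ for integers $n\ge0$. Split the resulting segments into dyadic *pieces*. The number of pieces is at most
$$2h\big(8M^2+3+(M+2)(m+1)\big)\le Q(m+1).$$

Consider any piece and any $r<B$. The regret of layer $r$ against $\mathbf a^*$ on the piece is at most $D_0$ plus the payouts $\bar F$ of the layer-$(r+1)$ bets inside it. This is Lemma 10 in a core with learners, and Lemma 8(b) in a core without them. It is trivial for the last round of a period.

At least $\lfloor m/N\rfloor$ integers $n\le m-1$, $n\geq 0$, number the action $\mathbf a^*$. For each of them, consider the stretch between the first passages of $U$ over $(n+\frac14)D$ and $(n+\frac34)D$. Every anchor equals $\mathbf a^*$ on this stretch. By Lemma 8, layer 0 has regret at most $D_0$ on each of its pieces. Meanwhile $\bar\lambda$ beats layer 0 on the stretch by at least $D/2-1\ge D/3$.

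Use this estimate on these stretches and the previous estimate on all other pieces. With $\bar\rho=\sum_{t\in\text{era}}(\bar\lambda_t-\ell_t(\mathbf a^*))$, we obtain
$$\bar\rho\le Q(m+1)D_0+\frac1B\sum_{r=1}^B\Phi_r-\Big(\frac mN-1\Big)\frac D3 .$$
Summing Lemma 9 over $r$ gives $\frac1B\sum_r\Phi_r\le G_B/Q+QD_0$.

Let $Y=G_B-U(T)$. Since $U(T)=\frac1B\sum_{r<B}G_r$, Lemma 9 also gives $Y\ge-BD_0=-D$. Moreover $G_B\le Y+mD$.

In the era, $\lambda_t=\frac12\lambda_t^{[B]}+\frac12\bar\lambda_t$. Therefore
$$\sum_{t\in\text{era}}\big(\lambda_t-\ell_t(\mathbf a^*)\big)=\bar\rho-\frac Y2\le mD\Big(\frac2Q-\frac1{3N}\Big)-Y\Big(\frac12-\frac1Q\Big)+\frac{2D}Q+\frac D3\le D,$$
where we used $Q\ge6N$.

Outside the eras there are at most $4M^2+1$ periods, none with learners. By Lemma 8(b), each contributes at most $2hD_0+1$. By (G1), the realized loss is within $Q\sqrt T$ of $\sum_t\lambda_t$. Thus on $\mathcal G$,
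$$R_T\le MD+(4M^2+1)(2hD_0+1)+Q\sqrt T=Q^{O(1)}\sqrt T .$$
Including the passage to the net, the failure probability is at most $3T^{-2}\le1/T$. $\square$

## 6 Conclusions

For a fixed number of players and actions, the multiplayer adversarial bandit problem is learnable at the centralized rate, up to logarithmic factors, against an oblivious adversary. This needs no order of play, no observed actions, no common feedback and no shared randomness. The linear lower bound of LMAB applies when the adversary sees past actions, or when the feedback carries no trace of the teammates' actions.

**Practical implications.** Transmitters facing interference that does not react to them could in principle coordinate from their own throughput measurements alone. Hardware that reports the realized outcome, even noisily, can be more useful to a team than an exact forecast-free record of how every configuration would have performed.

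**Limitations and future work.** The table is obtained by a probabilistic argument, and listening takes quasi-polynomial time in $T$ for fixed $M$ and $K$. The bound is informative only when $T\ge(K\log T)^{\Omega(M)}$. We have not determined the optimal dependence on $M$ and $K$; in particular, we do not know whether $\tilde O(\sqrt{K^MT})$ is attainable. An efficient explicit strategy is also open.

## A Additional Related Works

For stochastic rewards with hidden actions and private readings, Chang et al. (2022) and Nguyen et al. (2026) use scheduled exploration and require a unique optimal joint action. Theorem 2 includes that setting and allows ties. Östman et al. (2023) treat adversarial joint rewards when players see their predecessors' actions and receive a common reward.

In the adversarial collision model, Bubeck et al. (2020) obtained sublinear regret without collision information. Gan (2026) improved this to $\tilde O(\sqrt T)$ without shared randomness, charging communication delays to the reward available during them. Lemma 8 follows the same principle. Both papers replace shared randomness by a short index into a public table, an idea due to Ahlswede (1978) and Newman (1991) that we also use.

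An adversary that imitates a sender is the symmetrizability obstacle for arbitrarily varying channels (Csiszár & Narayan, 1988). Langberg (2004) overcomes it by list decoding with a short pre-shared key. In `mWake`, the fingerprint plays the role of that key and is generated during play. Lemma 6 adapts presampling and multi-instance arguments for random oracles (Unruh, 2007; Chung et al., 2020). Relaying with two thresholds is modeled on reliable broadcast (Bracha, 1987).

`mStake` draws on dyadic interval covers (Daniely et al., 2015), on prediction strategies that risk only their earlier gains (Kapralov & Panigrahy, 2011), and on boosting (Freund & Schapire, 1997).
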